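# On the Cost of Making Games Binary for Ludwig's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ludwig's randomized strategy improvement algorithm requires the maximizing player to have two choices in every vertex. Other games are first made binary by replacing vertices with trees. Björklund, Sandberg, and Vorobyov motivate their theory of non-binary structures by stating that this step makes the algorithm exponential. We show that the outcome depends on the height of the trees, and we determine the dependence.

Suppose that each of $d$ maximizer vertices has outdegree $k\le d$ and is replaced by a given binary tree of height $h$. Then the worst-case expected number of switches is $2^{\Theta(\sqrt{dh})}$, both for stopping simple stochastic games and for parity games with the Vöge–Jurdziński evaluation. The worst case is taken over games, placements of successors on the leaves, and initial strategies.

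For stopping simple stochastic games with $n$ vertices in total, chains give $2^{\Theta(n)}$ and balanced trees give $2^{\Theta(\sqrt{n\log n})}$, although both add the same number of vertices. For parity games with $n$ vertices the balanced bound is the same, and our lower bound for chains is $2^{\Omega(n^{2/3})}$.

## 1 Introduction

A game with large outdegrees can be solved by strategy improvement in two ways. One can design an algorithm for non-binary choices, or split each choice into binary ones and use an algorithm for hypercubes. Björklund, Sandberg, and Vorobyov [1] take the first route. They reject the second on the grounds that it may square the number of vertices, so that Ludwig's subexponential algorithm [10] becomes exponential [1, Sections 1 and 8].

This argument shows that a known upper bound deteriorates. It leaves open whether the algorithm does, and it does not distinguish between ways of splitting a choice. We ask: *what does the reduction to binary games really cost?*

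Let the maximizer have $d$ vertices and $m$ edges, and let the game have $n$ vertices in total. Throughout, stochastic games are stopping, and parity games are evaluated as in [14]. We prove the following.

1. If vertex $v$ is replaced by a tree of height $h_v$, Ludwig's algorithm makes an expected number of at most $m^2e^{5\sqrt H}$ switches, where $H=\sum_v h_v$ (Theorem 3.3). Balanced trees therefore keep it subexponential.
2. For *every* binary tree with $k\le d$ leaves and height $h$, there are games that force $2^{\Omega(\sqrt{dh})}$ expected switches (Theorem 5.3). The placement of successors on the leaves and the initial strategy are part of the example. The stochastic games have only $O(d)$ vertices in total.

In terms of $n$, the worst cases are as follows.

| | balanced trees | chains |
|---|---|---|
| simple stochastic games | $2^{\Theta(\sqrt{n\log n})}$ | $2^{\Theta(n)}$ |
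| parity games | $2^{\Theta(\sqrt{n\log n})}$ | between $2^{\Omega(n^{2/3})}$ and $2^{O(n)}$ |

So the assertion of [1] is true for chains and false for balanced trees. Several lines of earlier work bear on these results.

**A.** Ludwig's algorithm is the hypercube form of the Random-Facet rule of Kalai [9] and Matoušek, Sharir, and Welzl [12]. Petersson and Vorobyov [13] adapted it to parity games. In dimension $N$ it makes at most $e^{2\sqrt N}$ expected switches [6]. A recent variant of Hansen and Zwick [8] improves the constant in the exponent. The reduction has $N=m-d$ for all tree shapes, so these bounds cannot tell the shapes apart.

**B.** The non-binary algorithm of [1] has exponent $O(\sqrt{d\log(m/\sqrt d)}+\log m)$. Zwick [15] recently improved the main term to $O(\sqrt{d\log(m/d)})$, which had previously required the more complicated algorithm of [7]. Our first result gives this order for Ludwig's original algorithm after a balanced reduction. The proof combines the hidden dimension argument of [9, 12] with a potential based on Kraft's inequality.

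**C.** Matoušek [11] proved subexponential lower bounds for Random-Facet on abstract problems. On concrete instances with $m$ edges, Friedmann, Hansen, and Zwick [5] proved $2^{\tilde\Omega(m^{1/3})}$. Even a tight lower bound for binary games would not answer our question, because the hard game with $N$ vertices must come from a game with only $O(\sqrt N)$ vertices. We achieve this by letting all trees share two lanes of successors. From [5] we borrow the idea of delaying an event by making it depend on many edges. The shared lanes are reminiscent of Friedmann's deceleration lane [4].

**D.** Parity games can be solved in quasipolynomial time by other methods [2]. Our lower bounds concern one algorithm, not the complexity of the games.

**Outline.** Section 2 gives the definitions and Section 3 proves the upper bound. Section 4 introduces *cascades* and shows that the algorithm is slow on them. Section 5 realizes cascades as stochastic and parity games.

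## 2 Games, Binarizations, and Ludwig's Algorithm

We call the players Max and Min. In parity games Max is Player 0. Games have no parallel edges leaving Max vertices, and a *strategy* is a positional strategy of Max.

A *simple stochastic game* has Max vertices, Min vertices, average vertices where a fair coin selects one of two successors, and two sinks of values 0 and 1. We assume it is *stopping*: a sink is reached with probability one however the players move. The value $val_\sigma(v)$ is the probability of reaching the 1-sink from $v$ when Min replies optimally to $\sigma$.

In a *parity game* we take the colors to be distinct and use the evaluation of [14]. Here $val_\sigma(v)$ is a triple describing the play from $v$ under Min's best reply. It consists of the highest color on the final loop, the set of higher colors seen before that color, and the number of steps before it. Triples are compared lexicographically. Of two sets, the better one is the one that contains the highest color of the symmetric difference if this color is even, and the other one if it is odd.

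A switch from $\sigma$ to $\sigma'$ in one vertex is *improving* if $val_{\sigma'}\ge val_\sigma$ everywhere and $val_{\sigma'}\ne val_\sigma$. A *face* is the set of strategies obtained by fixing the choices in some vertices. We use two standard properties [3, 10, 14]; see also [1, Theorem 8.3].

**Fact 2.1**

1. *A strategy with no improving switch within a face is at least as good, in every vertex, as every strategy of that face.*
2. *In a stopping stochastic game, and in a parity game whose only cycle is a loop at a sink, a switch to a successor of strictly greater value is improving.* □

**Definition 2.2 (Binarization)** *A* binarization *replaces each Max vertex $v$ of outdegree $\delta_v\ge2$ by a full binary tree with root $v$, whose $\delta_v$ leaves are the successors of $v$. The internal vertices, including the root, belong to Max and are called* nodes. *The height of the tree is $h_v$. In a parity game the new vertices get colors below all original ones.* □

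A *balanced* tree has height $\lceil\log_2\delta_v\rceil$, and a *chain* has height $\delta_v-1$. Every binarization has $N=m-d$ nodes, so its strategies form the hypercube $\{0,1\}^N$. Write $\sigma^z$ for $\sigma$ switched in node $z$. The following is the hypercube case of [1, Algorithm 1].

**Algorithm 1: Ludwig's Algorithm**
**Input:** a set $S$ of free nodes (initially all nodes) and a strategy $\sigma$

```
OPTIMIZE(S, σ)
(1) if S is empty return σ
(2) choose z in S uniformly at random
(3) ρ ← OPTIMIZE(S − z, σ)
(4) if the switch from ρ to ρ^z is improving
(5)     return OPTIMIZE(S − z, ρ^z)
(6) else return ρ
```

The face of the call $(S,\sigma)$ consists of the strategies that agree with $\sigma$ outside $S$. By induction and Fact 2.1(1), the call returns a strategy that is at least as good as every strategy of its face. In particular, the result has no improving switch in $S$. We count the switches made in line (5). The running time is within a polynomial factor of this count plus one.

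## 3 Functions Constant on Subcubes

The original vertices are unaffected by nodes that lie off the selected root-to-leaf paths. Their values are therefore constant on large subcubes. We show that the cost of the algorithm is governed by the codimension of these subcubes, whatever the dimension of the cube.

**Theorem 3.1 (Cells)** *Let $\{0,1\}^N$ be partitioned into subcubes, called* cells, *each fixing at most $H$ coordinates. Let $f$ take values in a linearly ordered set and be constant on each cell. Suppose that no switch of Algorithm 1 decreases $f$, and that every call returns a maximizer of $f$ on its face. Then the expected number of distinct values of $f$ visited is at most $e^{5\sqrt H}$.*

**Proof.** Consider a call $(S,\sigma)$ with face $F$, and a threshold $\theta$, possibly $-\infty$. Let $R$ be the expected number of distinct values greater than $\theta$ that the call visits, including its starting point. Let $\mathcal A$ be the family of cells that meet $F$ and have value greater than $\theta$. If $\mathcal A$ is empty then $R=0$, so assume it is not.

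*The potential.* Call $z\in S$ *settled* if all cells of $\mathcal A$ fix $z$ to the same bit. For $C\in\mathcal A$, let $W(C)$ be the set of unsettled coordinates in $S$ that $C$ fixes. Put
$$Z=\sum_{C\in\mathcal A}2^{|W(C)|},\qquad t=\ln Z,\qquad \varphi(Z)=e^{4\sqrt{\ln Z}}.$$
Two cells of $\mathcal A$ fix some coordinate to opposite bits. This coordinate is in $S$, since both cells meet $F$, and it is unsettled. The cells thus project to disjoint subcubes on the unsettled coordinates, which gives Kraft's inequality
$$\sum_{C\in\mathcal A}2^{-|W(C)|}\le1. \tag{1}$$
Hence $Z\le4^H$. Since $4\sqrt{\ln4}<5$, it suffices to prove $R\le\varphi(Z)$.

Draw $C\in\mathcal A$ with probability $2^{|W(C)|}/Z$, and let $p_z=\Pr[z\in W(C)]$. By Jensen's inequality and (1), we have $4^{-\mathbb E|W(C)|}\le\mathbb E\,4^{-|W(C)|}\le1/Z$. Therefore
$$\sum_z p_z\ge\frac t{2\ln2}. \tag{2}$$

We use induction on $|S|$. If $t\le16$, which covers $S=\emptyset$, then $R\le|\mathcal A|\le e^t\le\varphi(Z)$. Assume $t>16$.

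Suppose line (2) chooses $z$. Let $w_z$ be the maximum of $f$ on the facet $F_z=\{x\in F:x_z=\sigma_z\}$. The first subcall visits $w_z$, and the second visits no smaller value. We may therefore count the first subcall with threshold $\theta$ and the second with threshold $\max(\theta,w_z)$. Both of their families are subfamilies of $\mathcal A$, and settled coordinates other than $z$ remain settled in them. The family of the second subcall does not depend on its starting point.

If $z$ is settled, one of the two families is empty and the other has potential at most $Z$. The two subcalls then contribute at most $\varphi(Z)$ together.

*First subcalls for unsettled $z$.* Removing $z$ from $S$ halves the term of every cell with $z\in W(C)$. The new potential is thus at most $Z(1-p_z/2)\in[Z/2,Z]$. The derivative $\varphi'(Z)=2e^{4\sqrt t-t}/\sqrt t$ decreases for $t\ge4$, so $\varphi$ is concave on $[Z/2,Z]$. The contribution is at most
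$$\varphi\bigl(Z(1-p_z/2)\bigr)\le\varphi(Z)-\frac{p_z}{\sqrt t}\,\varphi(Z).$$
By (2), the subtracted terms add up to at least $\frac{\sqrt t}{2\ln2}\varphi(Z)$.

*Second subcalls for unsettled $z$.* These contribute only if $w_z<\max_Ff$. List the unsettled coordinates with this property as $z_1,\dots,z_r$, in order of nondecreasing $w_z$. A cell of $\mathcal A$ with value greater than $w_{z_j}$ misses the facets $F_{z_1},\dots,F_{z_j}$. It must therefore fix all of $z_1,\dots,z_j$ opposite to $\sigma$.

In the second subcall for $z_j$, these $j$ coordinates are removed or settled, so the potential is at most $2^{-j}Z$. A cell of maximum value fixes all of $z_1,\dots,z_r$, so $2^r\le Z$. The total contribution is at most
$$\sum_{j=1}^r\varphi(2^{-j}Z)\le\frac1{\ln2}\int_0^te^{4\sqrt x}\,dx\le\frac{\sqrt t}{2\ln2}\,\varphi(Z).$$
The last step holds because the derivative of $\frac12\sqrt x\,e^{4\sqrt x}$ exceeds $e^{4\sqrt x}$.

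The saving in the first subcalls pays for the second subcalls. Averaging over $z\in S$ gives $R\le\varphi(Z)$. □

This applies directly to the completely local-global (CLG) functions of [1], for which local maxima and minima are global on every subcube.

**Corollary 3.2** *Suppose every vertex of a CLG-function on a hypercube has at most $H$ neighbors with a different value. Then Algorithm 1 makes at most $e^{5\sqrt H}$ expected switches.*

**Proof.** If three vertices of a 2-face have equal values, so does the fourth. Otherwise the face would have a local extremum that is not global. Hence the connected components of equal value are subcubes (cf. [1, Theorem 7.1]). Take these as cells and extend the order of values linearly. Every switch leads to a new value. □

**Theorem 3.3 (Upper bound)** *Consider any binarization of a stopping simple stochastic game or a parity game. Let $k=\max_v\delta_v$ and $H=\sum_vh_v$. From any initial strategy, Algorithm 1 makes at most $Nk\,e^{5\sqrt H}$ expected switches. For balanced trees, $H\le d\log_2(2m/d)$.*

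**Proof.** Each strategy of the original game selects one root-to-leaf path in every tree. Fixing the nodes on these paths defines a cell. These cells partition the cube, and each fixes at most $H$ nodes.

Let $f(\sigma)$ be the vector of values of the original vertices, ordered by a linear extension of the componentwise order. Plays from original vertices never visit nodes off the selected paths, so $f$ is constant on cells. Theorem 3.1 applies.

While $f$ stays constant, the value of a new vertex is determined by the leaf it leads to. It thus takes at most $k$ values. Every switch that preserves $f$ increases one such value and decreases none. So at most $N(k-1)+1\le Nk$ switches start from any one value of $f$.

The last claim follows from $\lceil\log_2\delta_v\rceil\le\log_2(2\delta_v)$ and concavity of the logarithm. □

## 4 Cascades

We now isolate the conditions that make the algorithm slow. Fix a full binary tree $T$ with $k$ leaves and height $h$, and choose a deepest leaf. The $h$ nodes on the path to this leaf are *guards*. Each guard has a *forward* edge along the path and an *exit* edge leaving it. Number the other leaves $1,\dots,k-1$ so that the exit of an earlier guard leads to smaller numbers than the exit of a later one.

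Our games have $L$ *layers*. Each layer has three *groups* of $g$ Max vertices, called *selectors*, and there are no other Max vertices. All selectors of layer $i$ have the same successors: a *target* $p_i$ and *decoys* $t_{i,1},\dots,t_{i,k-1}$. Each selector is replaced by $T$, with $p_i$ at the chosen deepest leaf and $t_{i,j}$ at leaf $j$. A group then contains $M=gh$ guards.

Given a strategy, call a group *complete* if all its guards go forward, or equivalently if all its selectors lead to the target. The *rank* of a layer is the number of its first incomplete group, or 4 if all three are complete. Layer 1 is *open*. Layer $i+1$ is *closed* if layer $i$ is open and has odd rank, and is open otherwise.

Write $u\succ u'$ if $u$ has greater value than $u'$. For parity games we require this to hold without reference to the third component, which is the only one affected by the new vertices.

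**Definition 4.1 (Cascade)** *A game of this form, of one of the two kinds in Fact 2.1(2), is a* cascade *if the following hold for every strategy of its binarization and every layer $i$:*

1. *if layer $i$ is open, then $p_i\succ t_{i,j}$ for all $j$;*
2. *if layer $i$ is closed, then $t_{i,1}\succ\dots\succ t_{i,k-1}\succ p_i$;*
3. *if all layers with the parity of $i$ are open, then $t_{i,k-1}\succ\dots\succ t_{i,1}$.* □

Closing a layer thus drives its guards to their exits. Opening it makes them return, and a group becomes complete only when the last of them does.

Call a guard *stuck* in the call $(S,\sigma)$ if it is outside $S$ and uses its exit under $\sigma$.

**Lemma 4.2** *In a cascade, let $\rho$ be the result of a call $(S,\sigma)$. Under $\rho$:*

1. *a group in an open layer is complete if and only if it has no stuck guard;*
2. *in a closed layer, all guards in $S$ use their exits;*
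3. *if all layers with the parity of $i$ are open, all guards of layer $i$ in $S$ go forward, and every guard of layer $i$ that uses its exit has an improving switch.*

**Proof.** Recall that $\rho$ has no improving switch in $S$.

A stuck guard makes its group incomplete. Conversely, in an open layer, take a selector with a guard that exits, and take its last such guard. Switching this guard replaces a decoy by the target, which is improving by condition 1. So the guard is stuck.

The exit of a guard leads to a decoy. Its forward edge leads to a decoy with a larger number or to the target. Claim 2 now follows from condition 2, and claim 3 from conditions 1 and 3. □

It is convenient to unroll the recursion. Give each $z\in S$ an independent uniform *time* $\tau_z\in(0,1)$, and let the nested first subcalls remove nodes in order of decreasing time. For each $z\in S$, the algorithm then makes the call $(S_z,\sigma)$, where $S_z=\{y\in S:\tau_y<\tau_z\}$. If its result $\rho$ is improved by switching $z$, the algorithm calls $(S_z,\rho^z)$ with fresh times. We call this a *child* of $(S,\sigma)$.

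**Definition 4.3 (Ready call)** *For $1\le i\le L+1$, a call $(S,\sigma)$ is* $i$-ready *if, under $\sigma$:*

1. *every layer before $i$ has rank 4, or has rank 2 and a stuck guard in group 2;*
2. *a guard of layer $i$ uses its exit if and only if it belongs to $S$;*
3. *all guards in layers after $i$ go forward.* □

Consider an $i$-ready call with $i\le L$. Let $\lambda_s$ be the largest time of a guard of $S$ in group $s$ of layer $i$, or 0 if there is no such guard. Suppose $\lambda_1,\lambda_2,\lambda_3$ are positive. Say that *group 1 fires* unless $\lambda_2<\lambda_1<\lambda_3$, and that *group 3 fires* if $\lambda_3>\max(\lambda_1,\lambda_2)$.

**Lemma 4.4** *If group $s$ fires, the guard $z$ with time $\lambda_s$ produces an $(i+1)$-ready child.*

**Proof.** Let $\rho$ be the result of $(S_z,\sigma)$. We determine $\rho$ layer by layer using Lemma 4.2.

A group that is complete under $\sigma$ has no stuck guard in this call, and guards stuck in $(S,\sigma)$ remain stuck. By induction, the layers before $i$ are open and keep their even ranks. So layer $i$ is open too.

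The stuck guards of layer $i$ are those in $S$ with time at least $\lambda_s$. Hence layer $i$ has rank $s$, which is odd. Layer $i+1$, if it exists, is therefore closed. Its guards in $S_z$ exit, and its other guards go forward as in $\sigma$.

Layer $i+2$ is open because layer $i+1$ is closed. It has no stuck guards, so it has rank 4. The same then holds for all later layers.

No layer other than $i+1$ is closed, so Lemma 4.2(3) applies to layer $i$. Its guards in $S_z$ go forward, and switching $z$ is improving. Thus the child $(S_z,\rho^z)$ is called.

In the child, the guards of layer $i$ that exit are exactly those in $S$ with time greater than $\lambda_s$, and all of them are stuck. The rank of layer $i$ is the first $s'$ with $\lambda_{s'}>\lambda_s$, or 4 if there is none. Since group $s$ fires, this rank is 2 or 4. All three conditions of Definition 4.3 now hold for $i+1$. □

When the three times are exchangeable, the expected number of firing groups is $5/6+1/3>1$. Moreover, firing happens at a time close to 1, so the child retains almost all free nodes. This yields exponential growth for a number of layers proportional to $M$.

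**Theorem 4.5** *Consider a cascade with $16L\le M$. Start Algorithm 1 with the guards of layer 1 at their exits and all other guards going forward. Then it makes at least $1.1^L$ expected switches.*

**Proof.** The initial call is 1-ready. Fix a word $\omega\in\{1,3\}^L$, and try to follow the child produced by group $\omega_i$ at step $i$. Let $\tau_z^{(i)}$ be the independent times used at step $i$, and let $\lambda_s^{(i)}$ be the resulting maxima in layer $i$. A node $z$ is free at step $i$ exactly when
$$\tau_z^{(j)}<\lambda^{(j)}_{\omega_j}\quad\text{for all }j<i.$$
Put $\varepsilon=8/M$. Let $E_i$ be the event that all three $\lambda_s^{(i)}$ exceed $1-\varepsilon$ and group $\omega_i$ fires.

Condition on all times, at all steps, of the guards in layers before $i$. This determines $\lambda_s^{(j)}$ and $E_j$ for $j<i$, and reveals nothing about the times in layer $i$. Each guard of layer $i$ is then free at step $i$ independently, with probability $u=\prod_{j<i}\lambda^{(j)}_{\omega_j}$.

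If $E_1,\dots,E_{i-1}$ hold, then $u\ge1-L\varepsilon\ge1/2$. The three variables $\lambda_s^{(i)}$ are independent and identically distributed, and
$$\Pr[\lambda_s^{(i)}\le1-\varepsilon]=(1-u\varepsilon)^M\le e^{-4}.$$
Given that all three exceed $1-\varepsilon$, their six orders are equally likely. Since $(1-e^{-4})^3>0.946$, the conditional probability of $E_i$ is at least $0.946\cdot\frac56$ if $\omega_i=1$, and at least $0.946\cdot\frac13$ if $\omega_i=3$.

If all $E_i$ hold, Lemma 4.4 gives a child at depth $L$. Different words give different children, each preceded by its own switch. Summing over $\omega$, the expected number of switches is at least $(0.946\cdot\frac76)^L>1.1^L$. □

## 5 Application to Games

It remains to construct cascades. In both constructions, layer $i$ has a second distinguished vertex $q_i$, and the layer is open exactly when $p_i$ is better than $q_i$. When a strategy is fixed, we let the name of a vertex also denote its value.

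### 5.1 Simple Stochastic Games

Giving each layer its own decoys would take about $Lk$ vertices, too many for a $2^{\Omega(n)}$ bound. We arrange instead that the intervals between $p_i$ and $q_i$ are nested. Decoys placed very near the center of the last interval then lie inside all of them and can be shared.

Let $L\ge2$. Let $p_1$ be the 1-sink and $q_1$ the 0-sink. For $i\le L+1$, let $c_i$ be an average vertex with successors $p_i$ and $q_i$, and write $b=c_{L+1}$.

For $i\le L$ and $s\in\{1,2,3\}$, let $x_{i,s}$ be a Min vertex whose successors are $p_i$ and the selectors of group $s$ in layer $i$. Let $x_{i,4}$ be a Min vertex with successors $p_i$ and $q_i$. Define the random moves
$$p_{i+1}=\tfrac1{512}\bigl(428c_i+16p_i+64x_{i,1}+4x_{i,3}\bigr),$$
$$q_{i+1}=\tfrac1{512}\bigl(427c_i+68p_i+16x_{i,2}+x_{i,4}\bigr).$$
Each takes a constant number of average vertices.

There is one lane for each parity $\pi\in\{0,1\}$. It starts in a Min vertex $\ell_{\pi,0}$ whose successors are the targets $p_i$ with $i\le L$ and $i\equiv\pi\pmod 2$. Put $J=11L+5$. For $1\le j<J+k$, let $\ell_{\pi,j}$ be an average vertex with successors $\ell_{\pi,j-1}$ and $b$. A layer $i$ of parity $\pi$ uses the decoys $t_{i,j}=\ell_{\pi,J+k-j}$. Under any strategy,
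$$t_{i,j}-b=2^{-(J+k-j)}(\ell_{\pi,0}-b). \tag{3}$$

**Lemma 5.1** *This game is a cascade with $O(Lg+k)$ vertices.*

**Proof.** The count is immediate. Replacing Min vertices by binary trees would preserve both the count and the values.

From every vertex, whatever the players do, the play reaches some $p_i$ or $q_i$ within a bounded number of moves with positive probability. From there, chance alone can lead through $c_{i-1},c_{i-2},\dots$ to a sink. So the game is stopping.

Fix a strategy. Let $I_i$ be the closed interval between $p_i$ and $q_i$, and let $\Delta_i=p_i-q_i$. We first show:

(∗) *For every $i\le L+1$, the vertex $b$ and all decoys are within $\eta=2^{-10L-4}$ of $I_i$.*

Start at $b$, let Min play optimally, and stop at the first visit to $p_i$, $q_i$, or a decoy. One of these is reached, since a play from $p_{j+1}$ or $q_{j+1}$ proceeds to $p_j$, $q_j$, or a decoy. It moves to $c_j$ with probability at least $1/2$. So the play stops at $p_i$ or $q_i$ with probability $\alpha\ge2^{-L}$.

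Hence $b=\alpha y+(1-\alpha)y'$, where $y\in I_i$ and, by (3), $|y'-b|\le2^{-J}$. It follows that $|b-y|\le2^{L-J}$. The decoys are within $2^{L-J}+2^{-J}\le\eta$ of $y$, which proves (∗).

Next we prove by induction on $i\le L$ that $|\Delta_i|\ge2^{-10(i-1)}$, and that $\Delta_i>0$ exactly when layer $i$ is open. This holds for $i=1$. Assume it for $i$, so that $\eta\le|\Delta_i|/16$.

Each selector of layer $i$ has the value of $p_i$ or of a decoy. By (∗), all $x_{i,s}$ are within $\frac9{16}|\Delta_i|$ of $c_i$. Both $p_{i+1}$ and $q_{i+1}$ give weight at least $3/4$ to $c_i$, so they are within $\frac9{64}|\Delta_i|$ of $c_i$. Applying (∗) to $I_{i+1}$, we obtain
$$|b-c_i|<|\Delta_i|/4\quad\text{and}\quad|t-c_i|<|\Delta_i|/4\ \text{ for every decoy }t. \tag{4}$$

Put $e_s=(p_i-x_{i,s})/|\Delta_i|$ for $s=1,2,3$. If layer $i$ is closed, then $p_i$ is below all decoys by (4), so every $e_s$ is 0. If it is open, then $e_s=0$ for a complete group and $e_s\in[1/4,3/4]$ for an incomplete one. Since $c_i-x_{i,4}=|\Delta_i|/2$, the definitions give
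$$512\,\Delta_{i+1}/|\Delta_i|=\tfrac12-64e_1+16e_2-4e_3.$$
The right-hand side is as follows.

| layer $i$ | open, rank 1 | open, rank 2 | open, rank 3 | open with rank 4, or closed |
|---|---|---|---|---|
| value | $\le-7/2$ | $\ge3/2$ | $\le-1/2$ | $=1/2$ |

This gives the required sign and size of $\Delta_{i+1}$ and completes the induction.

By (4), the target of an open layer is above $b$ and all decoys, and the target of a closed layer is below them. This proves condition 1. If layer $i$ of parity $\pi$ is closed, then $\ell_{\pi,0}\le p_i<b$, and (3) gives condition 2. If all layers of parity $\pi$ are open, then $\ell_{\pi,0}>b$, and (3) gives condition 3. □

### 5.2 Parity Games

Here each layer has its own decoys. All vertices other than selectors belong to Min. The vertex $q_1$ is a sink with a loop, and $p_1$ has the single successor $q_1$. For $i\le L$, the remaining edges are as follows.

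| vertex | successors |
|---|---|
| $t_{i,j}$ | $q_i$, $a_{i,j}$ |
| $a_{i,j}$ | $p_i$ |
| $y_{i,0}$ | $p_i$ |
| $y_{i,s}$, for $s=1,2,3$ | the selectors of group $s$ in layer $i$ |
| $y_{i,4}$ | $q_i$ |
| $p_{i+1}$ | $y_{i,1}$, $y_{i,3}$ |
| $q_{i+1}$ | $y_{i,0}$, $y_{i,2}$, $y_{i,4}$ |

The original vertices get distinct even colors. The highest goes to $p_1$ and the lowest to the sink. After $p_1$, in decreasing order of color, come the *gates*
$$y_{1,4},\dots,y_{1,0},\ y_{2,4},\dots,y_{2,0},\ \dots,\ y_{L,4},\dots,y_{L,0}.$$
The remaining original vertices, apart from the sink, are called *small*. Among them, all $a_{i,j}$ have higher colors than all decoys. Within a layer, the colors of $a_{i,j}$ decrease with $j$ and those of $t_{i,j}$ increase with $j$.

**Lemma 5.2** *This game is a cascade with $O(Lg+Lk)$ vertices.*

**Proof.** The only cycle is the loop at the sink. Give an original non-sink vertex of color $c$ the weight $w=4^c$, and give all other vertices weight 0. Each positive weight exceeds 15 times the sum of all smaller weights. Comparing second components of values is then the same as comparing total weights. So we may take the value of a vertex to be the least weight of a path to the sink consistent with the strategy.

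Let $\kappa$ be the total weight of the small vertices, and put $\gamma_{i,s}=w(y_{i,s})$. We show by induction on $i\le L$ that $|p_i-q_i|>2\gamma_{i,4}$, and that $p_i>q_i$ exactly when layer $i$ is open. This is clear for $i=1$. Assume it for $i$.

If layer $i$ is open, then $t_{i,j}=q_i+w(t_{i,j})$. These values increase with $j$ and are below $p_i$. If it is closed, then $t_{i,j}=p_i+w(a_{i,j})+w(t_{i,j})$. These values decrease with $j$ and are above $p_i$. Thus all three cascade conditions hold for layer $i$.

For the induction step, ignore for a moment the small vertices on the paths from $p_{i+1}$ and $q_{i+1}$ down to $p_i$ or $q_i$. This changes each value by an amount between 0 and $\kappa$. We have $y_{i,0}=p_i+\gamma_{i,0}$ and $y_{i,4}=q_i+\gamma_{i,4}$. For $s=1,2,3$, we have $y_{i,s}=q_i+\gamma_{i,s}$ if the layer is open and group $s$ is incomplete, and $y_{i,s}=p_i+\gamma_{i,s}$ otherwise.

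In an open layer the least gate is therefore the one whose index is the rank. In a closed layer it is $y_{i,0}$. In both cases every other gate is larger by at least $\gamma_{i,0}$.

The odd gates are the successors of $p_{i+1}$, and the even gates are those of $q_{i+1}$. So $p_{i+1}<q_{i+1}$ exactly when layer $i$ is open with odd rank. Restoring the small weights leaves a gap of at least $\gamma_{i,0}-\kappa$, which exceeds $2\gamma_{i+1,4}$ for $i<L$. □

### 5.3 The Cost of Binarization

**Theorem 5.3 (Lower bound)** *Let $d\ge2^{10}$ and $2\le k\le d$. Let $T$ be any full binary tree with $k$ leaves and height $h$. There exist*

1. *a stopping simple stochastic game with $O(d)$ vertices, and*
2. *a parity game with $O(d+k\sqrt{dh})$ vertices,*

*each with at most $d$ Max vertices, all of outdegree $k$, with the following property. If every Max vertex is replaced by $T$, then for a suitable placement of successors and a suitable initial strategy, Algorithm 1 makes at least $1.1^{\lfloor\sqrt{dh}/16\rfloor}$ expected switches.*

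**Proof.** Take $g=\lceil\sqrt{d/h}\,\rceil$ and $L=\lfloor\sqrt{dh}/16\rfloor\ge2$. Then $16L\le gh=M$. Since $h<d$, we have $g\le2\sqrt{d/h}$, so there are $3Lg\le3d/8$ selectors. Apply Theorem 4.5 to the games of Lemmas 5.1 and 5.2. □

The placement can be enforced against any reduction that assigns successors to leaves by their positions in the adjacency list. It suffices to order the lists accordingly.

**Corollary 5.4** *Consider stopping simple stochastic games, or parity games with the evaluation of [14]. The worst-case expected number of switches of Algorithm 1, over games, placements, and initial strategies, is as follows.*

1. *With at most $d$ Max vertices of outdegree $k\le d$, each replaced by a given tree of height $h$, it is $2^{\Theta(\sqrt{dh})}$ for both kinds of games.*
2. *With $n$ vertices in total and balanced trees, it is $2^{\Theta(\sqrt{n\log n})}$ for both kinds.*
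3. *With $n$ vertices in total and chains, it is $2^{\Theta(n)}$ for stochastic games. For parity games it is between $2^{\Omega(n^{2/3})}$ and $2^{O(n)}$.*

**Proof.** The upper bounds follow from Theorem 3.3, with $H\le dh$, $H=O(n\log n)$, and $H\le n^2$, respectively. The lower bound in claim 1 is Theorem 5.3.

For the other lower bounds take $d=\Theta(n)$. Use $k=d$ for stochastic games and $k=\lfloor d^{1/3}\rfloor$ for parity games. In both cases Theorem 5.3 gives games with $O(d)$ vertices. The height is $\Theta(\log d)$ for balanced trees and $k-1$ for chains. □

## 6 Conclusions

The cost of making a game binary for Ludwig's algorithm is determined by the heights of the trees. With chains, the algorithm can need $2^{\Omega(n)}$ switches on a stochastic game that the non-binary algorithm of [1] solves in expected time $2^{O(\sqrt{n\log n})}$. With balanced trees it achieves that subexponential bound itself, and on both kinds of games it can do no better in the worst case.

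Two questions remain open. We do not know whether chains can force $2^{\Omega(n)}$ switches on parity games with $n$ vertices in total, since our way of sharing decoys relies on averaging. Our lower bounds also use a particular order of the successors, and we do not know what a chain costs when that order is random.
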